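# On the near-optimality of linear scenario programs with discarded constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade of Romao, Papachristodoulou and Margellos discards $r$ out of $m$ scenarios from a program in $d$ variables, and returns a decision whose probability of constraint violation is at most about $(r+d)/m$. In general, its cost can be compared only with the chance-constrained optimum at a risk level $d$ times smaller. We replace this factor $d$ by an absolute constant when each scenario is one linear inequality whose coefficients have a log-concave density, and there are at most $d/2$ deterministic linear constraints. The result extends to $(-1)$-concave densities, such as those of Student and Cauchy. It also extends to $O(d)$ deterministic linear constraints, on the event that support scenarios make up a fixed fraction of the batches. It holds for every number of stages, and so covers the scenario program without discarding. A mixture of two log-concave densities brings the factor $d$ back. As a byproduct, we determine up to absolute constants how many samples from a $(-1)$-concave density are needed for their convex hull to contain a given point.

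**Index Terms.** Scenario approach, chance-constrained optimization, constraint removal, log-concave distributions.

## I. Introduction

A chance-constrained program asks for the cheapest decision whose probability of constraint violation is at most $\epsilon$. Write $J^\star(\epsilon)$ for its value. The scenario approach [2], [3] replaces the chance constraint by $m$ sampled constraints. Its feasibility theory is sharp: for every distribution, a convex program in $d$ variables has a violation probability of at most about $d/m$.

Discarding some scenarios lowers the cost [4], [5]. Romao, Papachristodoulou and Margellos [1] analyzed a scheme, here called the *cascade*, that repeatedly solves the program and removes a batch of $d$ scenarios containing the support set. They proved a tight bound that places the violation probability after $r$ removals below about $\epsilon=(r+d)/m$. They point out that their analysis does not cover optimality. Later analyses of discarding [6]–[8] also address feasibility.

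Since scenarios are discarded to gain performance, one wants to know how much of the risk $\epsilon$ is turned into lower cost. The standard comparison [4], [5], [9] fixes a good decision and counts the scenarios that it violates. For the cascade, this bounds the cost only by about $J^\star(\epsilon/d)$. The same gap is present without discarding: the risk is $d/m$, and the cost is compared with $J^\star(1/m)$. Optimal removal avoids the loss when $r\gg d$ [4], but is NP-hard [10]. Other performance bounds involve Slater and Lipschitz constants [11], or let $\epsilon\to0$ in fixed dimension [12].

We close this gap for a large class of individual linear chance constraints. Our contributions are:

- Proving that the cost of the cascade is at most $J^\star(\kappa\epsilon)$ with high probability, where $\kappa$ is independent of the dimension, the sample size and the distribution (Theorems 2 and 3). We assume that the coefficients have a $(-1)$-concave density, and that the deterministic constraints are linear and number at most $d/2$. Any $O(d)$ of them are allowed under a condition that can be checked from the run.
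- Showing that a loss of order $d$ occurs for a mixture of two uniform distributions on convex bodies (Proposition 2).
- Proving that, for a $(-1)$-concave density, the number of samples needed to capture a point in their convex hull has the order of the dimension divided by the Tukey depth of the point (Theorem 4). The general bounds of Hayakawa, Lyons and Oberhauser [15] differ by a factor of the order of the dimension.

To our knowledge, this is the first dimension-free comparison of this kind, even for $r=0$. We do not compute $\kappa$, so the result settles the dependence on $d$ without giving a numerical certificate. Joint chance constraints are not covered.

Two known facts are relevant. For symmetric log-concave data and $\epsilon\le1/2$, the chance constraint is convex [13]. For general log-concave data, the conditional value-at-risk approximation [14] loses at most a factor $e$ in the risk level, because a log-concave variable exceeds its mean with probability at least $1/e$. Both facts concern programs other than the scenario program. We need neither symmetry nor a finite mean.

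The proof uses the slicing theorem of Klartag and Lehec [19], the pigeonhole method of discrepancy theory [21], and a net obtained by random rounding as in [22]. Our volume estimate is related to those for random polytopes in [16]. The conditioning between stages follows Tukey's idea of statistically equivalent blocks [23].

Section II gives the background, and Section III shows how the factor $d$ arises. Section IV states the main results, which are proved in Section V. Section VI treats convex hulls, and Section VII concludes.

## II. Scenario optimization with discarded scenarios

### A. The cascade

Let $\delta=(a,b)\in\mathbb R^d\times\mathbb R$ have law $\mathbb P$, and let $X\subset\mathbb R^d$ be a polyhedron given by $q$ linear inequalities. Define
$$g(x,\delta)=a^\top x-b,\qquad V(x)=\mathbb P\{g(x,\delta)>0\},$$
$$J^\star(\epsilon)=\inf\{c^\top x:\ x\in X,\ V(x)\le\epsilon\},$$
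with $\inf\emptyset=+\infty$. We write $V_{\mathbb Q}$ and $J^\star_{\mathbb Q}$ when another law $\mathbb Q$ replaces $\mathbb P$.

Let $\delta_1,\dots,\delta_m$ be i.i.d. with law $\mathbb P$. For $I\subset\{1,\dots,m\}$, consider
$$\min_{x\in X}\ c^\top x\quad\text{subject to}\quad g(x,\delta_i)\le0,\quad i\in I.\tag{1}$$

**Assumption 1 (Solvability).** The cost is bounded below on $X$, and (1) is almost surely feasible.

The first requirement can be enforced by one extra inequality $c^\top x\ge-R$. The second holds, for example, if $b\ge0$ and $0\in X$.

Let $z(I)$ be the minimizer of (1) with least Euclidean norm. An index $i\in I$ is *of support* if $z(I\setminus\{i\})\ne z(I)$. The program is *non-degenerate* if its support indices alone give the solution $z(I)$.

Fix $\ell\ge0$, put $r=\ell d$, and let $m>r+d$. The cascade starts from $I_0=\{1,\dots,m\}$. At stage $k=0,\dots,\ell$ it does the following.

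1. Compute $x_k=z(I_k)$.
2. Form a set $R_k$ of $d$ indices, consisting of the support indices padded with the smallest other indices of $I_k$.
3. Set $I_{k+1}=I_k\setminus R_k$.

The output is $x_\ell$, for which $r$ scenarios have been discarded. The costs $c^\top x_k$ are non-increasing in $k$.

**Theorem 1 ([1, Theorem 4]; for $\ell=0$, [3]).** *Under Assumption 1, if the programs are almost surely non-degenerate, then for $\epsilon\in(0,1)$,*
$$\mathbb P^m\{V(x_\ell)>\epsilon\}\le\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

**Lemma 1.** *Let Assumption 1 hold and let $\mathbb P$ have a density. Almost surely, for every $I$, program (1) is non-degenerate and its support indices are exactly those active at $z(I)$. Their number is at most the dimension of the smallest face of $X$ containing $z(I)$.*

*Proof.* By convexity, deleting inactive constraints does not change $z(I)$. If $i$ is active but not of support, then $g(z(I\setminus\{i\}),\delta_i)=0$. This has probability zero by independence.

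For a face $F$, the restrictions of any $\dim F+1$ of the functions $g(\cdot,\delta_i)$ to the affine hull of $F$ are almost surely linearly independent. They then span the constant function, and so have no common zero in $F$. There are finitely many faces and index sets. ∎

### B. Concepts from convex geometry

A density on $\mathbb R^n$ is *$(-1)$-concave* if it equals $W^{-(n+1)}$ for a convex function $W:\mathbb R^n\to(0,\infty]$. These are the densities of the $(-1)$-concave measures of Borell [20]. They include all log-concave densities, and the multivariate Student densities with at least one degree of freedom.

**Assumption 2 (Distribution).** Either $\delta$ has a $(-1)$-concave density on $\mathbb R^{d+1}$, or it has such a density on an affine hyperplane that misses the origin.

The second case covers the constraint $a^\top x\le1$.

**Lemma 2.** *Under Assumption 2, there is a random variable $t>0$, on an extended probability space, such that $t\delta$ has a log-concave density on $\mathbb R^{d+1}$.*

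*Proof.* Let $Y$ have density $W^{-(n+1)}$ on $\mathbb R^n$. The set $\{(v,t):t>0,\ tW(v/t)\le1\}$ is convex, since the perspective of a convex function is convex. In the coordinates $(y,t)$ with $v=ty$, it is given by $0<t\le1/W(y)$, and its volume element is $t^n\,dy\,dt$. Hence it has finite volume, and under its uniform law $y$ is distributed as $Y$.

Thus $t(Y,1)$ is log-concave for a suitable $t$. After a linear change of coordinates, this settles the second case. The marginal $tY$ is also log-concave, which settles the first. ∎

Multiplying $\delta$ by a positive number does not change its constraint. In the proofs of Theorems 2 and 3 we may therefore assume that $\mathbb P$ has a log-concave density.

We use the following results. The first four can be found in [17].

- **(F1) (Prékopa)** Log-concavity is preserved by surjective linear maps, by sums of independent vectors, and by reweighting with a log-concave function, which includes conditioning on a convex set. If $h$ is a log-concave real variable, then $t\mapsto\Pr\{h>t\}$ is log-concave.
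- **(F2) (Borell)** If $\mathbb Q$ is log-concave and $\varphi$ is a seminorm with $\mathbb Q\{\varphi\le1\}\ge2/3$, then $\mathbb Q\{\varphi>t\}\le2^{-t/2}$ for $t\ge1$.
- **(F3) (Ball [18])** If $f$ is a positive log-concave density on $\mathbb R^2$, there is a convex body $K$, with the origin in its interior, such that $\operatorname{area}(K\cap\Gamma)=\int_\Gamma f$ for every Borel cone $\Gamma$ with apex at the origin.
- **(F4) (Blaschke–Santaló)** An origin-symmetric convex body $K\subset\mathbb R^s$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_s^2$. Here $\omega_s\le(2\pi e/s)^{s/2}$ is the volume of the unit ball.
- **(F5) (Klartag–Lehec [19], in its equivalent form for measures [17])** There is an absolute constant $C_0$ such that every log-concave density on $\mathbb R^s$ with identity covariance is bounded by $C_0^s$.

## III. Motivating example: a loss of order $d$

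We first record what the classical counting argument gives.

**Proposition 1.** *Under the hypotheses of Theorem 1,*
$$\mathbb P^m\{c^\top x_\ell>J^\star(\epsilon)\}\le\sum_{i=\ell+1}^m\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

*Proof.* Fix $x\in X$ with $V(x)\le\epsilon$. If $c^\top x<c^\top x_\ell$, then $x$ violates a scenario in each of the disjoint sets $R_0,\dots,R_\ell$, because $z(R_k)=x_k$. The probability of this is at most the stated sum. Let $c^\top x$ decrease to $J^\star(\epsilon)$. ∎

This is informative only for $\epsilon$ up to about $(\ell+1)/m$, which is $d$ times smaller than the level in Theorem 1. That loss can occur.

**Proposition 2.** *Fix $d\ge2$ and $\ell\ge0$. For all large $m$ there is a program satisfying Assumption 1, with $X=[-3,3]^d$ and with $\mathbb P$ an equal mixture of two uniform distributions on convex bodies, such that the following holds. With probability at least $1/2$, every $x_k$ is interior to $X$ and*
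$$c^\top x_\ell>J^\star\Big(\frac5d\cdot\frac{r+d}m\Big).$$

*Proof.* Write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$ and let $c^\top x=-t-u_1/m$. With probability $1/2$, a scenario imposes $t\le1+\zeta$, with $\zeta$ uniform on $[0,1]$. Otherwise it imposes $\xi^\top u\le1$, with $\xi$ uniform in the unit ball.

With probability tending to one, there are more than $\ell$ scenarios of the first kind, and those of the second kind force $\|u\|\le2$ even after any $r$ are deleted. Each stage then splits into a program in $t$ and a program in $u$, and its solution is interior to $X$. Almost surely, this solution has one active constraint of the first kind and $d-1$ of the second, with independent normals and positive multipliers.

Hence $t_\ell-1$ is the $(\ell+1)$-th smallest value of $\zeta$. Markov's inequality for a uniform order statistic shows that it exceeds $6(\ell+1)/m$ with probability at most $1/3$. So, with probability at least $2/3-o(1)$,
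$$c^\top x_\ell\ge-1-8(\ell+1)/m.$$
The point $(1+9(\ell+1)/m,\,0)$ is strictly cheaper, and its violation probability is $4.5(\ell+1)/m$.

Finally, fix $m$. In each mixture component, add small independent uniform perturbations to the constant coordinates of $(a,b)$. Each component becomes uniform on a convex body, and $x=0$ remains feasible. The vertices described above persist and vary continuously. The conclusion therefore holds when the perturbation is small enough. ∎

In this example, $d-1$ of the scenarios in each batch have almost no effect on the cost. Our main results show that Assumption 2 excludes such waste.

## IV. Main results

Let $d_k$ be the dimension of the smallest face of $X$ containing $x_k$, and put
$$\bar d=\frac1{\ell+1}\sum_{k=0}^{\ell}d_k.$$

**Theorem 2.** *For all $\gamma\ge1$, $\rho\in(0,1]$ and $\beta\in(0,1)$, there is $\kappa=\kappa(\gamma,\rho,\beta)\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold, with $q\le\gamma d$. Let $\ell\ge0$, $r=\ell d$ and $m>r+d$. Then*
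$$\mathbb P^m\Big\{\bar d\ge\rho d\ \text{ and }\ c^\top x_\ell>J^\star\Big(\kappa\,\frac{r+d}m\Big)\Big\}\le\big(\beta e^{-\kappa\sqrt d}\big)^{\ell+1}.\tag{2}$$

**Remark 1.** The condition $\bar d\ge\rho d$ is observed during the run. By Lemmas 1 and 2, it holds almost surely whenever a fraction $\rho$ of the indices in $R_0,\dots,R_\ell$ were selected as support indices. It is automatic if $q\le(1-\rho)d$, since $d_k\ge d-q$. Thus Theorem 2 applies to boxes and simplices. It also applies to the resource allocation problem of [1] with a single resource, once a floor is put on the cost.

Combining Theorems 1 and 2 gives a two-sided statement with absolute constants.

**Theorem 3.** *There are absolute constants $C,\kappa_0>0$ with the following property. Let Assumptions 1 and 2 hold, with $q\le d/2$. For $\epsilon,\beta\in(0,1)$, take*
$$m\ge\frac C\epsilon\Big(d+\sqrt d\,\ln\frac1\beta\Big),\qquad \ell+1=\Big\lfloor\frac{m\epsilon}{2d}\Big\rfloor.$$
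*Then, with probability at least $1-\beta$,*
$$V(x_\ell)\le\epsilon\qquad\text{and}\qquad J^\star(\epsilon)\le c^\top x_\ell\le J^\star(\kappa_0\epsilon).$$

The scheme in these theorems is that of [1], unchanged. It uses no knowledge of $\mathbb P$, and the chance-constrained program need not be convex.

## V. Proof of the main results

We first show that a decision expected to violate a small multiple of $d$ scenarios can be made feasible at no cost. This handles a single stage. A planar inequality then shows that each stage uses up a fixed share of the violation set of any cheaper decision. These shares are disjoint, so they add over the stages.

### A. Repairing a nearly feasible decision

**Proposition 3.** *For $\gamma\ge1$, $\rho\in(0,1]$ and $\beta\in(0,1)$, there is $\alpha=\alpha(\gamma,\rho,\beta)\in(0,1)$ with the following property. Let $\delta_1,\dots,\delta_n$ be i.i.d. with a law $\mathbb Q$ that has a log-concave density on $\mathbb R^{d+1}$. Fix $\bar x\in\mathbb R^d$ with $V_{\mathbb Q}(\bar x)\le\alpha d/n$. Fix a family $\mathcal L$ of at most $2^{\gamma d}$ subspaces of $\mathbb R^d$, each of dimension at least $\rho d-1$.*

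*Then, with probability at least $1-\beta e^{-\alpha\sqrt d}$, every $L\in\mathcal L$ contains a vector $u$ such that $g(\bar x+u,\delta_i)\le0$ for all $i$.*

*Proof.* Until Step 6, assume $\rho d\ge6$ and $\alpha\le\rho/6$. Put $s=\lceil\rho d/2\rceil$, so that $s\le\rho d-2$.

If $n\le s$, the restrictions of $a_1,\dots,a_n$ to each $L$ are almost surely linearly independent, and all constraints can be met with equality. So assume $n>s$. Then $p:=\alpha d/n<1/3$.

*Step 1: Normalization.* Choose $t_0\ge0$ and $t_1>0$ so that $h=(g(\bar x,\delta)+t_0)/t_1$ satisfies
$$\mathbb Q\{h>0\}=p,\qquad\mathbb Q\{h>-1\}=ep.$$
By (F1),
$$\mathbb Q\{h>t\}\le pe^{-t}\qquad\text{for }t\ge0\text{ and for }t\le-1.\tag{3}$$
It suffices to find $u\in L$ with $h_i+a_i^\top u\le0$ for all $i$, since $t_1u$ then has the required property.

Let $\mathbb Q'=\mathbb Q(\,\cdot\mid h>-1)$. On the space $E=\{u:\mathbb E_{\mathbb Q'}[a^\top u]=0\}$, use the Euclidean norm given by $|u|^2=\mathbb E_{\mathbb Q'}[(a^\top u)^2]$. Define $\xi=\xi(\delta)\in E$ by $\langle u,\xi\rangle=a^\top u$ for $u\in E$. Under $\mathbb Q'$, the vector $\xi$ is log-concave and centered, with identity covariance.

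Since $E$ has codimension at most one, we may replace each $L$ by an $s$-dimensional subspace of $L\cap E$. Volumes, polars and projections below refer to the norm $|\cdot|$. Split the indices into
$$T=\{i:h_i>-1\},\qquad U=\{i:h_i\le-1\},$$
and write $w_i=-h_i\ge1$ for $i\in U$.

*Step 2: An exponential moment.* We claim that, for an absolute constant $\sigma\in(0,1)$,
$$\mathbb E_{\mathbb Q}\big[e^{4h+16|\langle u,\xi\rangle|}\,\mathbf 1_{\{h\le-1\}}\big]\le p\qquad\text{whenever }|u|\le\sigma.\tag{4}$$
The measure $\min\{1,e^{4(h+1)}\}\,d\mathbb Q$ is log-concave. By (3), its total mass is
$$\int_{-\infty}^{-1}4e^{4(t+1)}\,\mathbb Q\{h>t\}\,dt\le\tfrac43\,ep.$$
Its normalization $\nu$ therefore gives probability at least $3/4$ to $\{h>-1\}$, and its conditional law on that set is $\mathbb Q'$.

For $|u|\le1$, Chebyshev's inequality gives $\nu\{|\langle u,\xi\rangle|\le3\}\ge\frac34\cdot\frac89=\frac23$. By (F2), there is an absolute $\sigma$ such that $\int e^{16|\langle u,\xi\rangle|}d\nu\le2$ for $|u|\le\sigma$. The left side of (4) is then at most $e^{-4}\cdot\frac43ep\cdot2\le p$.

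*Step 3: Many corrections respect the scenarios in $U$.* Fix $L$ and define the symmetric convex body
$$K_L=\{u\in L:\ |u|\le\sigma,\ \ |\langle u,\xi_i\rangle|\le w_i\text{ for all }i\in U\}.$$
We show that
$$\mathbb E\operatorname{vol}K_L^\circ\le(2/\sigma)^s\,\omega_s\,e^{3\alpha d}.\tag{5}$$

Let $\mu$ be the uniform law on the ball of radius $\sigma/2$ in $L$. Let $\Lambda$ be $\operatorname{vol}K_L$ divided by the volume of this ball. For $i\in U$, let $Y_i(u)$ be the integer nearest to $\langle u,\xi_i\rangle/w_i$, with a fixed rule for ties.

Two points of the ball with the same vector $Y$ differ by an element of $K_L$. So each value of $Y$ has $\mu$-probability at most $\Lambda$, and
$$\int\prod_{i\in U}e^{-4w_i|Y_i(u)|}\,d\mu(u)\le\Lambda\prod_{i\in U}\sum_{j\in\mathbb Z}e^{-4w_i|j|}=\Lambda\prod_{i\in U}\coth(2w_i).$$
By Jensen's inequality,
$$\frac1\Lambda\le\int\prod_{i\in U}\coth(2w_i)\,e^{4w_i|Y_i(u)|}\,d\mu(u).\tag{6}$$

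We have $\coth(2w_i)\le1+3e^{-4w_i}\le2$. If $Y_i\ne0$, then $w_i\le w_i|Y_i|\le2|\langle u,\xi_i\rangle|$. Whether or not $Y_i$ vanishes, the $i$-th factor in (6) is therefore at most
$$1+3e^{-4w_i+16|\langle u,\xi_i\rangle|}.$$
Assign the factor one to each $i\in T$. Independence and (4) give $\mathbb E[1/\Lambda]\le(1+3p)^n\le e^{3\alpha d}$. Now (F4) yields (5).

*Step 4: The scenarios in $T$ are few and of moderate size.* Let $\eta\in(0,1/2]$, to be fixed in Step 5. Put
$$Z_i=\mathbf 1_{\{i\in T\}}\big(1+h_i^++|\xi_i|/\sqrt d\big),\qquad\mathcal G=\Big\{\sum_iZ_i^2\le\eta^2d\Big\}.$$
We have $\mathbb E|T|=e\alpha d$ and $\mathbb E_{\mathbb Q'}|\xi|^2\le d$. By (3) and (F2), there is an absolute $C_1\ge1$ such that the variables $\zeta_i=Z_i/C_1$ satisfy
$$\sum_i\Pr\{\zeta_i>t\}\le Be^{-t}\quad(t\ge0),\qquad B:=C_1\alpha d.$$
In particular, $\sum_i\mathbb E[\zeta_i^2e^{\zeta_i/2}]\le B\int_0^\infty t^2e^{-t/2}dt=16B$.

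Let $\tau=\eta\sqrt d/(2C_1)$. Some $\zeta_i$ exceeds $\tau$ with probability at most $Be^{-\tau}$. The inequality $e^v\le1+ve^v$ gives
$$\mathbb E\exp\Big(\frac1{2\tau}\sum_i\zeta_i^2\mathbf 1_{\{\zeta_i\le\tau\}}\Big)\le e^{8B/\tau}.$$
By Markov's inequality, $\sum_i\zeta_i^2\le16B+2\tau^2$ except with probability $(B+1)e^{-\tau}$. Thus, if $\alpha\le\eta^2/(32C_1^3)$,
$$\Pr(\mathcal G^c)\le(d+1)\,e^{-\eta\sqrt d/(2C_1)}.\tag{7}$$
On $\mathcal G$ we have
$$|T|\le d/4,\qquad\sum_{i\in T}(h_i^+)^2\le\eta^2d,\qquad\sum_{i\in T}|\xi_i|^2\le\eta^2d^2.\tag{8}$$

*Step 5: Certificates of infeasibility are unlikely.* Suppose that $\mathcal G$ holds and that no $u\in L$ satisfies $h_i+\langle u,\xi_i\rangle\le0$ for all $i$. Let $\Pi$ be the orthogonal projection onto $L$. By Farkas' lemma, there are $y_i\ge0$ with
$$\sum_iy_i\Pi\xi_i=0,\qquad\sum_iy_ih_i>0.$$
Some $y_i$ with $i\in T$ is positive, so we may normalize $\sum_{i\in T}y_i^2=1$. Then (8) gives
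$$\sum_{i\in U}y_iw_i<\sum_{i\in T}y_ih_i\le\eta\sqrt d.$$
Consequently, for every $u\in K_L$,
$$\Big\langle u,\sum_{i\in T}y_i\xi_i\Big\rangle=-\sum_{i\in U}y_i\langle u,\xi_i\rangle\le\eta\sqrt d.\tag{9}$$

Round each $y_i$, $i\in T$, independently and without bias to an adjacent multiple $y_i'$ of $1/\sqrt d$. Each rounding error has variance at most $1/(4d)$. By (8), some outcome satisfies
$$\Big|\sum_{i\in T}(y_i'-y_i)\xi_i\Big|\le\eta\sqrt d.$$
Since $K_L$ lies in the unit ball, (9) implies
$$\sum_{i\in T}y_i'\,\Pi\xi_i\in2\eta\sqrt d\,K_L^\circ.\tag{10}$$

As $|T|\le d/4$, every outcome of the rounding satisfies $1/2\le\|y'\|_2\le3/2$. The vector $\sqrt d\,y'$ thus has at most $d/4$ coordinates, which are nonnegative integers with sum at most $3d/4$. For a given $T$, it belongs to a fixed set of at most $2^d$ vectors.

We now bound the probability of (10) without conditioning on $\mathcal G$. Condition on the index set $T$, with $|T|\le d/4$, and on the scenarios in $U$. This fixes $K_L$, while the scenarios in $T$ are i.i.d. with law $\mathbb Q'$. For a fixed $y'$ with $\|y'\|_2\ge1/2$, the left side of (10) is log-concave on $L$, with covariance $\|y'\|_2^2$ times the identity. By (F5), its density is at most $(2C_0)^s$. So (10) has conditional probability at most $(4C_0\eta\sqrt d)^s\operatorname{vol}K_L^\circ$.

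Sum over $y'$, take expectations using (5), and sum over $L$. The probability that $\mathcal G$ holds and some $L$ fails is at most
$$2^{(\gamma+1)d}e^{3\alpha d}\Big(\frac{8C_0\eta\sqrt d}{\sigma}\Big)^s\omega_s\le2^{(\gamma+1)d}e^{3d}\Big(\frac{48C_0\eta}{\sigma\sqrt\rho}\Big)^s.$$
Because $s\ge\rho d/2$, we can fix $\eta=\eta(\gamma,\rho)$ so that this is at most $e^{-d}$.

*Step 6: Choice of $\alpha$.* Choose $d_*\ge6/\rho$ so that, for $d\ge d_*$,
$$(d+1)e^{-\eta\sqrt d/(2C_1)}+e^{-d}\le\beta e^{-\eta\sqrt d/(4C_1)}.$$
Take
$$\alpha=\min\Big\{\frac\rho6,\ \frac{\eta^2}{32C_1^3},\ \frac{\beta e^{-\sqrt{d_*}}}{d_*}\Big\}.$$
For $d\ge d_*$, the result follows from (7) and Step 5, since $\alpha\le\eta/(4C_1)$. For $d<d_*$, the choice $u=0$ fails with probability at most $\alpha d\le\beta e^{-\sqrt d}$. ∎

### B. A single stage

**Proposition 4.** *Let $\mathbb Q$ have a log-concave density, and let Assumption 1 hold for $n$ scenarios drawn from $\mathbb Q$. Let $q\le\gamma d$ and $\alpha=\alpha(\gamma,\rho,\beta)$. With probability at least $1-\beta e^{-\alpha\sqrt d}$,*
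$$c^\top z(I)\le J^\star_{\mathbb Q}(\alpha d/n)$$
*for every $I$ such that the smallest face of $X$ containing $z(I)$ has dimension at least $\rho d$.*

*Proof.* We may assume that the right side is finite. Fix $\bar x\in X$ with $V_{\mathbb Q}(\bar x)\le\alpha d/n$. For each face $F$ with $\dim F\ge\rho d$, let $L_F$ consist of the directions parallel to $F$ and orthogonal to $c$. There are at most $2^q$ faces, so Proposition 3 applies to this family.

Suppose its conclusion holds, and let $z=z(I)$ lie in the relative interior of such a face $F$. Take $u\in L_F$ such that $\bar x+u$ satisfies every scenario. For small $\theta>0$,
$$(1-\theta)z+\theta(\bar x+u)=(1-\theta)\Big(z+\frac{\theta}{1-\theta}u\Big)+\theta\bar x\in X.$$
This point satisfies the scenarios in $I$. Optimality of $z$ gives $c^\top z\le c^\top(\bar x+u)=c^\top\bar x$.

Now let $c^\top\bar x$ decrease to the infimum. The events that some such $z(I)$ costs more than $\bar x$ increase, so the probability bound passes to the limit. ∎

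### C. Two halfspaces with a small intersection

**Lemma 3.** *Let $(S_1,S_2)$ have a log-concave density on $\mathbb R^2$, with $\Pr\{S_j>0\}\le1/20$ for $j=1,2$. Then*
$$\inf_{0<\theta<1}\Pr\{(1-\theta)S_1+\theta S_2>0\}\le29\sqrt{\Pr\{S_1>0\}\,\Pr\{S_1>0,\,S_2>0\}}.$$

*Proof.* Let $A$, $B$ and $D$ be the probabilities of the quadrants with signs $(+,+)$, $(+,-)$ and $(-,-)$. We use only the consequence $8B<D$ of the hypothesis. Convolution with a narrow Gaussian changes all probabilities by a uniformly small amount, so we may assume that the density is positive.

By continuity, there is $\theta\in(0,1)$ for which the halfplane $\{(1-\theta)S_1+\theta S_2>0\}$ meets $\{S_1<0\}$ and $\{S_2<0\}$ with the same probability $w$. Then $0<w\le B$, and the halfplane has probability $A+2w$. Rescale the axes so that it becomes $\{S_1+S_2>0\}$, and let $K$ be the body from (F3).

A compact convex set of area $v>0$ in the positive quadrant contains a point $(\lambda,\mu)$ with $\lambda\mu\ge v/2$. Indeed, at a maximizer of the product, the tangent to the hyperbola cuts off a triangle of area $2\lambda\mu$ that contains the set.

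Apply this to the parts of $K$ in the two sectors of probability $w$ and in the negative quadrant, after area-preserving linear changes of coordinates. We obtain points of $K$,
$$P_1=(\lambda_1+\mu_1,\,-\mu_1),\qquad P_2=(-\mu_2,\,\lambda_2+\mu_2),\qquad P_3=(-\lambda_3,\,-\mu_3),$$
with positive parameters satisfying $\lambda_1\mu_1\ge w/2$, $\lambda_2\mu_2\ge w/2$ and $\lambda_3\mu_3\ge D/2$.

The segment $P_1P_3$ passes through $(0,-t)$, where
$$t=\frac{\lambda_3\mu_1+(\lambda_1+\mu_1)\mu_3}{\lambda_3+\lambda_1+\mu_1}.$$
The triangle with vertices $0$, $P_1$ and $(0,-t)$ shows that $t(\lambda_1+\mu_1)\le2B$. If $\lambda_3\le\lambda_1+\mu_1$, then $t\ge\mu_3/2$, and so $2B\ge\lambda_3\mu_3/2\ge D/4$, a contradiction. Hence $\lambda_3>\lambda_1+\mu_1$ and $t\ge\mu_1/2$. It follows that
$$\mu_1\le2\sqrt B,\qquad\lambda_1\ge\lambda_0:=\frac w{4\sqrt B}.$$

The segment $P_1P_2$ passes through $(t_1,0)$ and $(0,t_2)$, where
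$$t_1=\frac{(\lambda_2+\mu_2)\lambda_1+\mu_1\lambda_2}{\lambda_2+\mu_2+\mu_1},\qquad t_2=\frac{\mu_2\lambda_1+(\lambda_1+\mu_1)\lambda_2}{\mu_2+\lambda_1+\mu_1}.$$
Thus $A\ge t_1t_2/2$. There are two cases.

- If $\mu_2\le\mu_1$, then $\lambda_2\ge\lambda_0$. Both $t_j$ are averages of $\lambda_1$ and $\lambda_2$, so $t_1t_2\ge\lambda_0^2$.
- If $\mu_2>\mu_1$, then $t_1\ge\lambda_1/2$ and $t_2\ge\lambda_1\mu_1/(\lambda_1+2\mu_1)\ge\min\{\lambda_1,\mu_1\}/3$. So $t_1t_2\ge\min\{\lambda_0^2,w/2\}/6=\lambda_0^2/6$, using $w\le B$.

In both cases $w^2\le192AB$. Therefore $A+2w\le29\sqrt{A(A+B)}$. ∎

### D. The cascade

Assume, as Lemma 2 allows, that $\mathbb P$ has a log-concave density. Define
$$\Delta_k=\{\delta:\ g(x_j,\delta)<0\text{ for all }j<k\},\qquad\mathbb Q_k=\mathbb P(\,\cdot\mid\Delta_k),\qquad m_k=m-kd.$$
The set $\Delta_k$ is convex, so $\mathbb Q_k$ is log-concave. Let $\mathcal F_k$ be generated by the support sets and the sets $R_j$ of the stages $j<k$, together with the scenarios that they index.

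**Lemma 4.** *Given $\mathcal F_k$, the $m_k$ scenarios indexed by $I_k$ are i.i.d. with law $\mathbb Q_k$.*

*Proof.* The claim is clear for $k=0$. Suppose it holds for $k$, and fix $B\subset I_k$. By Lemma 1, up to a null set, $B$ is the support set at stage $k$ exactly when two conditions hold: all constraints in $B$ are active at $z(B)$, and $g(z(B),\delta_i)<0$ for every $i\in I_k\setminus B$.

The first condition involves only the scenarios in $B$. Given those scenarios, the second restricts each other scenario separately. The other scenarios are therefore i.i.d. with law $\mathbb Q_{k+1}$. The padding indices depend only on $B$ and $I_k$, so revealing their scenarios does not affect the rest. ∎

Put $G_k=\{\delta:g(x_k,\delta)>0\}$ and $v_k=\mathbb Q_k(G_k)$. The sets $\Delta_k\cap G_k$ are disjoint, and
$$\mathbb P(\Delta_k)=\prod_{j<k}(1-v_j).$$
By Lemma 4 and Theorem 1 with $\ell=0$, the conditional law of $v_k$ is stochastically dominated by $\mathrm{Beta}(d,m_k-d+1)$. Hence
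$$\Pr\{v_k>t\mid\mathcal F_k\}\le2^de^{-m_kt/2},\tag{11}$$
$$\mathbb E\big[(1-v_k)^{-\theta}\mid\mathcal F_k\big]\le\prod_{i=m_k-d+1}^{m_k}\frac i{i-\theta}\le2^d\qquad\text{for }0\le\theta\le\frac{m_{k+1}}2.\tag{12}$$
For (11), apply Markov's inequality to $2^{-Y}$, with $Y$ binomial with parameters $m_k$ and $t$.

*Proof of Theorem 2.* Write $N=\ell+1$. Choose $\beta_1,p_0\in(0,1/2)$ and $M>0$, depending only on $\rho$ and $\beta$, such that
$$4(2\beta_1)^{\rho/8}\le\beta,\qquad2e^{-M/2}\le\beta_1/e,\qquad2p_0^{\rho/8}\le\beta/(2e).$$
Set $N_0=\lceil80M/\rho\rceil$, $\alpha=\alpha(\gamma,\rho/2,\beta_1)$ and $\alpha'=\alpha(\gamma,\rho,\beta^{N_0})$. Let
$$\kappa=\min\Big\{\frac{\alpha'}{N_0},\ \frac{\alpha\rho}8,\ \frac{p_0}{20},\ \frac{p_0\rho\alpha^2}{10^4M}\Big\}.$$

*Case I: $N<N_0$.* If $\bar d\ge\rho d$, then $d_k\ge\rho d$ for some $k$. Apply Proposition 4 to all $m$ scenarios. Outside an event of probability $\beta^{N_0}e^{-\alpha'\sqrt d}$, every such $k$ satisfies
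$$c^\top x_\ell\le c^\top x_k\le J^\star(\alpha'd/m)\le J^\star(\kappa Nd/m).$$
The exceptional probability is at most the right side of (2).

*Case II: $N\ge N_0$.* Let $k^*=\lfloor(1-\rho/4)N\rfloor\le\ell$. Since $m>Nd$, every $k\le k^*$ satisfies
$$m_k\ge\rho m/4,\qquad Md/m_k\le1/20.$$
We exclude two events, each with probability at most half the right side of (2).

The first is $\{\mathbb P(\Delta_{k^*})<p_0\}$. Use (12) at the stages before $k^*$, with $\theta=m_{k^*}/2$. Markov's inequality bounds the probability of this event by
$$2^mp_0^{\rho m/8}\le\big(\beta/(2e)\big)^m\le\tfrac12\big(\beta e^{-\sqrt d}\big)^N.$$

To define the second, call stage $k$ *typical* if both of the following hold:

- $v_k\le Md/m_k$;
- either $d_k<\rho d/2$, or $c^\top x_k\le J^\star_{\mathbb Q_k}(\alpha d/m_k)$.

This property is $\mathcal F_{k+1}$-measurable. By (11), Lemma 4 and Proposition 4, it fails with conditional probability at most $2\beta_1e^{-\alpha\sqrt d}$, given $\mathcal F_k$. The second event is that at least $\rho N/8$ stages are not typical. A union bound over sets of stages bounds its probability by
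$$2^N\big(2\beta_1e^{-\alpha\sqrt d}\big)^{\rho N/8}\le\tfrac12\big(\beta e^{-\kappa\sqrt d}\big)^N.$$

Suppose that neither event occurs and that $\bar d\ge\rho d$. At least $\rho N/2$ stages have $d_k\ge\rho d/2$, and fewer than $\rho N/4$ stages come after $k^*$. So at least $\rho N/8$ stages $k\le k^*$ are typical and have $d_k\ge\rho d/2$. Call these stages *good*.

Assume, for a contradiction, that some $x\in X$ satisfies
$$c^\top x<c^\top x_\ell,\qquad V(x)\le\kappa Nd/m.$$
Let $H=\{\delta:g(x,\delta)>0\}$, and consider a good stage $k$. Then $\mathbb Q_k(G_k)\le1/20$ and $\mathbb Q_k(H)\le\kappa/p_0\le1/20$.

For $0<\theta<1$, the point $(1-\theta)x_k+\theta x$ belongs to $X$ and is strictly cheaper than $x_k$. Its violation probability under $\mathbb Q_k$ therefore exceeds $\alpha d/m_k$.

Since $x\ne x_k$, the linear functionals $g(x_k,\cdot)$ and $g(x,\cdot)$ are linearly independent. Their joint law under $\mathbb Q_k$ thus has a log-concave density, and Lemma 3 gives
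$$\frac{\alpha d}{m_k}\le29\sqrt{\frac{Md}{m_k}\,\mathbb Q_k(G_k\cap H)}.$$
It follows that
$$\mathbb P(\Delta_k\cap G_k\cap H)\ge\frac{p_0\alpha^2}{841M}\cdot\frac dm.$$
These sets are disjoint subsets of $H$. Summing over the good stages,
$$V(x)=\mathbb P(H)\ge\frac{p_0\rho\alpha^2}{8\cdot841\,M}\cdot\frac{Nd}m>\kappa\,\frac{Nd}m,$$
which is a contradiction. Hence $c^\top x_\ell\le J^\star(\kappa Nd/m)$. As $Nd=r+d$, this proves (2). ∎

*Proof of Theorem 3.* Since $q\le d/2$, we always have $\bar d\ge d/2$. Take $\kappa=\kappa(1,1/2,1/2)$, $\kappa_0=\kappa/4$ and $C=8/\kappa$. The choice of $\ell$ gives $m\epsilon/4\le r+d\le m\epsilon/2$.

By Lemmas 1 and 2, Theorem 1 applies. Together with the Chernoff bound, it gives
$$\mathbb P^m\{V(x_\ell)>\epsilon\}\le e^{-m\epsilon/8}\le\beta/2.$$
Theorem 2 gives
$$\mathbb P^m\{c^\top x_\ell>J^\star(\kappa_0\epsilon)\}\le e^{-\kappa m\epsilon/(4\sqrt d)}\le\beta/2.$$
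Finally, $V(x_\ell)\le\epsilon$ implies $c^\top x_\ell\ge J^\star(\epsilon)$. ∎

## VI. Tightness of the sample bound for random convex hulls

Let $Y$ be a random vector in $\mathbb R^D$. The Tukey depth $\operatorname{dep}(z)$ is the infimum of the probabilities of the closed halfspaces containing $z$. Let $n(z)$ be the least number of independent copies of $Y$ whose convex hull contains $z$ with probability at least $1/2$. For points of positive depth, it is shown in [15] that
$$\frac1{2\operatorname{dep}(z)}\le n(z)\le\Big\lceil\frac{3D}{\operatorname{dep}(z)}\Big\rceil.$$
For the distributions considered here, the upper bound has the right order at every such point.

**Theorem 4.** *There is an absolute constant $\kappa_1>0$ such that, if $D\ge2$ and $Y$ has a $(-1)$-concave density on $\mathbb R^D$, then every point $z$ of positive depth satisfies*
$$n(z)\ge\frac{\kappa_1D}{\operatorname{dep}(z)}.$$

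*Proof.* Translate $z$ to the origin. Positive rescaling of the samples preserves both the depth of the origin and its membership in their convex hull. By Lemma 2, we may assume that $Y$ is log-concave.

Since $Y$ has a density, the depth is attained by a halfspace bounded by a hyperplane through the origin. Choose coordinates $Y=(a,b)$, with $d=D-1$, in which this halfspace is $\{b\le0\}$. Apply Proposition 3 with $\bar x=0$, $\mathcal L=\{\mathbb R^d\}$ and $\alpha=\alpha(1,1,1/2)$.

If $n\operatorname{dep}(z)\le\alpha d$, then with probability greater than $1/2$ a nonzero linear functional is nonpositive on all $n$ samples. The origin is then not interior to their convex hull, and it lies on the boundary with probability zero. Thus $n(z)>\alpha(D-1)/\operatorname{dep}(z)$, and $\kappa_1=\alpha/2$ suffices. ∎

## VII. Concluding remarks

For an individual linear chance constraint with $(-1)$-concave data, and under the stated conditions on the deterministic constraints, the cascade of [1] is optimal up to a constant factor in the risk level. Removal in batches is presented in [1] as a limitation, but our proof depends on it. Removing the whole support set leaves an i.i.d. sample from the original distribution restricted to a convex set, so the single-stage estimate applies again.

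Two questions remain open. One is the best constant in Theorem 3. The other is whether Theorem 2 holds for every convex set $X$, with the number of support scenarios in place of $d_k$.
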